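# An Inertial Algorithm with Nonsummable Resolvent Parameters for Monotone Split Generalized Equilibrium and Variational Inequality Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we approximate a common solution of a monotone split generalized equilibrium problem and a monotone variational inequality, assuming that one exists. We modify the inertial viscosity method of Farid, Ali, and Cholamjiak by attaching a memory variable to each constraint. For nonsummable viscosity weights $\eta_n$, we determine exactly which resolvent parameters $r_n$ make the new method converge strongly for all data. It suffices that $\eta_n\to0$ and $\eta_n/r_n\to0$, so suitable weights exist whenever $\sum r_n=\infty$. The original method can fail for every choice of weights when $\sum r_n^2<\infty$. Next, we treat the two parts of each generalized equilibrium problem separately, by backtracking. Strong convergence persists if the skew-symmetric parts are norm continuous and the operator of the variational inequality is demicontinuous. No qualification condition, Lipschitz condition, or uniform continuity is required. We close with some consequences and examples.

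## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $B:H_1\to H_2$ is bounded and linear. Given $D:C\to H_1$, the variational inequality problem (VIP) of Hartman and Stampacchia [1] asks for $x^*\in C$ with

$$\langle Dx^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1}$$

We write $\Omega$ for its solution set.

The split generalized equilibrium problem combines the equilibrium problem of Blum and Oettli [2] with the split feasibility problem of Censor and Elfving [3]. Given $G_1,b_1:C\times C\to\mathbb R$ and $G_2,b_2:Q\times Q\to\mathbb R$, one seeks $x^*\in C$ with

$$G_1(x^*,y)+b_1(y,x^*)-b_1(x^*,x^*)\ge0,\quad\forall y\in C,\tag{2}$$

whose image $y^*=Bx^*$ lies in $Q$ and satisfies

$$G_2(y^*,y)+b_2(y,y^*)-b_2(y^*,y^*)\ge0,\quad\forall y\in Q.\tag{3}$$

Let $\Gamma$ be the set of such points, and put $\Theta=\Gamma\cap\Omega$.

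In 2021, Farid, Ali, and Cholamjiak [4] combined inertia with Moudafi's viscosity method [5] in the scheme

$$\begin{aligned}
t_n&=x_n+\theta_n(x_n-x_{n-1}),\\
u_n&=T_{r_n}^{(G_1,b_1)}\big(t_n+\lambda_nB^*(T_{r_n}^{(G_2,b_2)}-I)Bt_n\big),\\
x_{n+1}&=\eta_ng(x_n)+(1-\eta_n)P_C(u_n-\delta_nDu_n).
\end{aligned}\tag{4}$$

Here $g$ is a contraction and $T_r^{(G_i,b_i)}$ is the joint resolvent of $G_i$ and $b_i$. Their theorem asserts strong convergence to $q=P_\Theta g(q)$. Its hypotheses include $\liminf r_n>0$, $|r_{n+1}-r_n|\to0$, $\theta_n\|x_n-x_{n-1}\|=o(\eta_n)$, weak continuity of $b_i$, and inverse strong monotonicity of $D$.

Recently, vanishing resolvent parameters in viscosity schemes were studied in [6]. Theorem 3.1 of that paper imposes a smallness condition on $\eta_n/r_n^2$ for general monotone bifunctions. It allows $\eta_n/r_n$ instead under an additional hypothesis on the bifunction. The square is familiar from the Brézis–Lions condition $\sum r_n^2=\infty$ for the proximal point method, where averaging gives weak convergence under $\sum r_n=\infty$; see [7]. With several constraints there is a further obstacle: the first-order effect of one resolvent can be cancelled by another constraint.

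A second difficulty in (4) is the evaluation of the joint resolvents. The splitting method of Briceño-Arias [8] requires a zero of the sum of the two associated monotone operators, which is ensured by a qualification condition. Hai and Vinh [9] use Hölder continuity. The extragradient and linesearch methods of [10] use joint weak continuity and subdifferentiability. For non-Lipschitz variational inequalities, uniform continuity is a common assumption [11].

Motivated by [4, 6, 8], we address both difficulties for monotone problems with $\Theta\neq\emptyset$.

- Theorem 1 gives a necessary and sufficient parameter condition for a new algorithm, assuming $\sum\eta_n=\infty$. The relevant ratio is $\eta_n/r_n$ for all bifunctions satisfying the usual Blum–Oettli conditions. No restriction is placed on the variation of the parameters. The inertial parameter is any constant in $[0,1)$, and $\|B\|$ need not be known.
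- Theorem 2 separates $G_i$ from $b_i$ without a qualification condition. It applies when $b_i$ is norm continuous and $D$ is monotone and demicontinuous, and hence to all data considered in [4]. We prove that its backtracking steps are nonsummable, which is what Theorem 1 needs.

Example 1 shows that (4) itself does not have the convergence property of Theorem 1.

Several ingredients come from earlier work. Auxiliary variables were used to damp saddle point flows by Holding and Lestas [12]. Our inexact step is of Solodov–Svaiter type [13], and its implementation uses Tseng's correction [14] and an additive backtracking tolerance as in Nesterov [15]. The norm-free step follows López et al. [16]. The trade-off between inertia and step length is well known [17]. Lemma 2 is a variant of arguments in [18, 19]. Comparing discrete steps with a continuous flow, as we do in Lemma 3, is a classical technique; see [7, 20].

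## 2. Preliminaries

In this section, $K$ is a nonempty closed convex subset of a real Hilbert space $E$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The metric projection satisfies

$$\langle z-P_Kz,y-P_Kz\rangle\le0,\quad\forall y\in K.\tag{5}$$

**Assumption 1.** The bifunction $\Phi:K\times K\to\mathbb R$ satisfies, for all $x,y,z\in K$:

1. $\Phi(x,x)=0$;
2. $\Phi(x,y)+\Phi(y,x)\le0$;
3. $\limsup_{t\downarrow0}\Phi(x+t(z-x),y)\le\Phi(x,y)$;
4. $\Phi(x,\cdot)$ is convex and lower semicontinuous.

These properties are preserved by sums. Since $\Phi(y,\cdot)$ has a continuous affine minorant, each $y\in K$ has a constant $M_y$ such that

$$-\Phi(y,w)\le M_y(1+\|w-y\|),\quad\forall w\in K.\tag{6}$$

**Lemma 1** (see [2, 21, 22]). *Let $\Phi$ satisfy Assumption 1.*

(i) *A point $x\in K$ satisfies $\Phi(x,y)\ge0$ for all $y\in K$ if and only if $\Phi(y,x)\le0$ for all $y\in K$. These points form a closed convex set.*

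(ii) *For $z\in E$ and $r>0$, there is a unique $w=T_r^\Phi z\in K$ with $r\Phi(w,y)+\langle w-z,y-w\rangle\ge0$ for all $y\in K$.*

(iii) *Define*
$$A_\Phi x=\{a\in E:\Phi(x,y)\ge\langle a,y-x\rangle,\ \forall y\in K\}$$
*for $x\in K$, and $A_\Phi x=\emptyset$ otherwise. Then $A_\Phi$ is maximal monotone and $T_r^\Phi=(I+rA_\Phi)^{-1}$.*

**Lemma 2.** *Let $a_j\ge0$, $s_j>0$, and $\sum s_j=\infty$. Suppose that $a_{j+1}\to0$ along every subsequence of indices $j$ on which $\liminf(a_{j+1}-a_j)/s_j\ge0$. Then $a_j\to0$.*

*Proof.* Fix $\varepsilon>0$. There are $\kappa>0$ and $j_0$ such that $j\ge j_0$ and $a_{j+1}>\varepsilon$ imply $a_{j+1}\le a_j-\kappa s_j$. Otherwise, the choices $\kappa=1,1/2,1/3,\dots$ would produce a subsequence contradicting the hypothesis. Since $\sum s_j=\infty$, we have $a_j\le\varepsilon$ for some $j\ge j_0$. The same implication keeps all later terms at most $\varepsilon$. ∎

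**Definition 1.** Let $r>0$ and $\sigma\ge0$. A pair $(w,u)\in K\times E$ is an *$(r,\sigma)$-step for $\Phi$ from $z\in E$* if

$$r\Phi(w,y)+\langle u-z,y-w\rangle\ge-\sigma,\quad\forall y\in K,\tag{7}$$

$$\|u-w\|^2\le\tfrac12\|z-w\|^2+\sigma.\tag{8}$$

The exact step $w=u=T_r^\Phi z$ is an $(r,0)$-step. From the identity

$$\|u-y\|^2-\|z-y\|^2=\|u-w\|^2-\|z-w\|^2+2\langle u-z,w-y\rangle$$

and the monotonicity of $\Phi$, every $(r,\sigma)$-step satisfies

$$\|u-y\|^2\le\|z-y\|^2-\tfrac12\|z-w\|^2-2r\Phi(y,w)+3\sigma,\quad\forall y\in K.\tag{9}$$

The next lemma will take the place of uniform continuity. Its proof uses the following result [23, Theorem 3.1]. If $A$ is maximal monotone and $a\in Ap$, then there is a $\|a\|$-Lipschitz curve $U:[0,\infty)\to\operatorname{dom}A$ with $U(0)=p$ and $-U'(t)\in AU(t)$ for almost every $t$.

**Lemma 3.** *Let $\Phi$ satisfy Assumption 1, and let $(w_n,u_{n+1})$ be an $(r_n,\sigma_n)$-step from $z_n$ for each $n$. If $\sum r_n$, $\sum\sigma_n$, and $\sum\|z_n-u_n\|$ are finite, then $\{u_n\}$ converges strongly.*

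*Proof.* Put $\pi_n=\|z_n-u_n\|$. For every $y\in E$,

$$\|z_n-y\|^2\le(1+\pi_n)(\|u_n-y\|^2+\pi_n).\tag{10}$$

Fix $y\in K$. By (6),

$$-2r_n\Phi(y,w_n)\le M_yr_n(3+\|z_n-y\|^2)+\tfrac14\|z_n-w_n\|^2+4M_y^2r_n^2.$$

Hence (9) and (10) give a summable sequence $c_n\ge0$ with

$$\|z_{n+1}-y\|^2\le(1+c_n)\|z_n-y\|^2-\tfrac14\|z_n-w_n\|^2+c_n.$$

Thus $\sum\|z_n-w_n\|^2<\infty$. By (8), the positive numbers

$$\ell_n=\|z_n-w_n\|+\|u_{n+1}-w_n\|+\sqrt{\sigma_n}+r_n$$

are square summable. Let $S_k=\sum_{n\ge k}r_n\ell_n$. Every tail of the series $\sum r_k\ell_k/S_k$ is at least $1$, so this series diverges. Comparing it with $\sum\ell_k^2$, we obtain

$$\liminf_{k\to\infty}\frac{\ell_kS_k}{r_k}=0.\tag{11}$$

Fix $k$ and let $p=T_{r_k}^\Phi z_k$. Add (7), tested at $p$, to the inequality defining $p$, tested at $w_k$. Monotonicity gives $\langle u_{k+1}-p,p-w_k\rangle\ge-\sigma_k$. Therefore $\|p-w_k\|\le\|u_{k+1}-w_k\|+\sqrt{\sigma_k}$, and $\|p-z_k\|\le\ell_k$.

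Since $(z_k-p)/r_k\in A_\Phi p$, there is an $(\ell_k/r_k)$-Lipschitz solution of $-U'\in A_\Phi U$ with $U(0)=p$. For $n\ge k$, set $\tau_n=\sum_{m=k}^{n-1}r_m$ and $U_n=U(\tau_n)$. Let $\bar U_n$ be the mean of $U$ on $[\tau_n,\tau_{n+1}]$. By the definition of $A_\Phi$,

$$2\Phi(U(t),w_n)\ge\frac{d}{dt}\|w_n-U(t)\|^2\quad\text{for almost every }t.$$

Take $y=U(t)$ in (9) and average over $[\tau_n,\tau_{n+1}]$. Since $\|u_{n+1}-y\|^2-\|z_n-y\|^2$ is affine in $y$, we get

$$\|u_{n+1}-\bar U_n\|^2-\|z_n-\bar U_n\|^2+\|w_n-U_{n+1}\|^2-\|w_n-U_n\|^2\le3\sigma_n.$$

Expanding the squares about $w_n$ gives

$$\begin{aligned}
\|u_{n+1}-U_{n+1}\|^2-\|z_n-U_n\|^2
&\le3\sigma_n-2\langle u_{n+1}-w_n,U_{n+1}-\bar U_n\rangle+2\langle z_n-w_n,U_n-\bar U_n\rangle\\
&\le3\sigma_n+2\frac{\ell_k}{r_k}\,r_n\ell_n.
\end{aligned}$$

Together with (10), this yields

$$\sup_{n\ge k}\|z_n-U_n\|^2\le\beta_k^2:=\Big(\ell_k^2+\frac{2\ell_kS_k}{r_k}+\sum_{n\ge k}(3\sigma_n+\pi_n)\Big)\prod_{n}(1+\pi_n).$$

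The sequence $\{U_n\}$ converges, because $\{\tau_n\}$ does. Hence $\limsup_{m,n\to\infty}\|z_m-z_n\|\le2\beta_k$ for every $k$. By (11), $\liminf\beta_k=0$. So $\{z_n\}$ is a Cauchy sequence, and so is $\{u_n\}$. ∎

For $b:K\times K\to\mathbb R$, write

$$\tilde b(x,y)=b(y,x)-b(x,x).$$

The skew-symmetry of $b$ assumed in [4] is exactly the monotonicity of $\tilde b$.

**Definition 2.** A *slope map* for $b$ is a map $\xi:K\times(0,1]\to E$ such that

$$\tilde b(x,y)\ge\langle\xi(x,\varepsilon),y-x\rangle-\varepsilon,\quad\forall x,y\in K,\ \varepsilon\in(0,1],\tag{12}$$

and $\{\xi(x_k,\varepsilon_k)\}$ is bounded whenever $\{x_k\}\subset K$ converges strongly and $\inf\varepsilon_k>0$.

**Lemma 4.** *Suppose that $\tilde b$ satisfies Assumption 1 and that, in the norm topology of $K\times K$,*

$$\liminf_{(x,y)\to(p,p)}\tilde b(x,y)\ge0,\quad\forall p\in K.\tag{13}$$

*Given $x$ and $\varepsilon$, let $y_\mu$ minimize $b(y,x)+\|y-x\|^2/(2\mu)$ over $y\in K$. There is a first $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\tilde b(x,y_\mu)\ge-\varepsilon$, and $\xi(x,\varepsilon)=(x-y_\mu)/\mu$ defines a slope map.*

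*Proof.* The optimality condition for $y_\mu$ is

$$\tilde b(x,y)\ge\tilde b(x,y_\mu)+\frac1\mu\langle x-y_\mu,y-x\rangle+\frac1\mu\|x-y_\mu\|^2,\quad\forall y\in K.$$

This gives (12) for an accepted $\mu$. With $y=x$, it also gives $\|x-y_\mu\|^2\le-\mu\tilde b(x,y_\mu)$.

Fix $p\in K$ and $\varepsilon_0>0$. By (13), there is $\delta>0$ such that $\tilde b(x,y)\ge-\varepsilon_0$ when $\|x-p\|\le\delta$ and $\|y-x\|\le\delta$. For these $x$, convexity gives

$$\tilde b(x,y)\ge-\varepsilon_0\max\{1,\|y-x\|/\delta\},\quad\forall y\in K.$$

Hence $\|x-y_\mu\|\le\max\{\delta,\mu\varepsilon_0/\delta\}$. If $\varepsilon\ge\varepsilon_0$, every $\mu\le\delta^2/\varepsilon_0$ therefore passes the test. The accepted $\mu$ is at least $\min\{1,\delta^2/(2\varepsilon_0)\}$. Thus $\xi(x,\varepsilon)$ is uniformly bounded for $\|x-p\|\le\delta$ and $\varepsilon\ge\varepsilon_0$. ∎

**Lemma 5.** *Let $G$ and $\tilde b$ satisfy Assumption 1, and let $\xi$ be a slope map for $b$. For $z\in E$, $r>0$, and $\varepsilon\in(0,1]$, put*

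$$w=T_r^G\big(z-r\xi(P_Kz,\varepsilon)\big),\qquad u=w-r\big(\xi(w,\varepsilon)-\xi(P_Kz,\varepsilon)\big).\tag{14}$$

(i) *Inequality (7) holds for $\Phi=G+\tilde b$ with $\sigma=r\varepsilon$.*

(ii) *If $z_k\to z$, $r_k\to0$, and $\inf\varepsilon_k>0$, then the corresponding pairs $(w_k,u_k)$ satisfy (8) with $\sigma=r_k\varepsilon_k$ for all large $k$.*

*Proof.* For (i), add the inequality defining $w$ to $r$ times (12) at $x=w$.

For (ii), put $p=P_Kz$ and $z_k'=z_k-r_k\xi(P_Kz_k,\varepsilon_k)$. Then $z_k'\to z$. The definition of $w_k$ gives $\langle w_k-z_k',w_k-p\rangle\le-r_kG(p,w_k)$. By (5) and (6),

$$\|w_k-p\|^2\le\langle w_k-z,w_k-p\rangle\le\|z_k'-z\|\|w_k-p\|+r_kM_p(1+\|w_k-p\|).$$

Thus $w_k\to p$. Both slopes in (14) are then bounded, so $\|u_k-w_k\|^2=O(r_k^2)$. This is eventually at most $r_k\varepsilon_k$. ∎

## 3. Main Result

We work under the following hypotheses.

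**Assumption 2.** The bifunctions $G_1,\tilde b_1$ on $C$ and $G_2,\tilde b_2$ on $Q$ satisfy Assumption 1. The map $D:C\to H_1$ is monotone and hemicontinuous, and $\Theta\ne\emptyset$. The map $g:H_1\to H_1$ is a contraction with constant $\alpha\in[0,1)$.

The data of [4, Theorem 1] satisfy Assumption 2. We write the three constraints in a common form:

$$\Phi_1=G_1+\tilde b_1,\qquad\Phi_2=G_2+\tilde b_2,\qquad\Phi_3(x,y)=\langle Dx,y-x\rangle.$$

These bifunctions satisfy Assumption 1 on $K_1=C$, $K_2=Q$, and $K_3=C$. Put $B_1=B_3=I$ and $B_2=B$, and define

$$\mathbf B:H_1\to\mathbf H=H_1\times H_2\times H_1,\qquad\mathbf Bx=(x,Bx,x).$$

Then $x\in\Theta$ exactly when $B_ix$ solves the equilibrium problem for $\Phi_i$ for $i=1,2,3$. By Lemma 1, $\Theta$ is closed and convex. Hence there is a unique $q$ with $q=P_\Theta g(q)$.

> **Algorithm 1.**
>
> **Initialization:** Take $\theta\in[0,1)$, $x_0,x_1\in H_1$, and $u_1\in\mathbf H$. Set $\nu=8/(1-\theta)^2$.
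>
> **Iterative Steps:** Iteration $n\ge1$ uses $r_n>0$, $\eta_n\in(0,1)$, and $\sigma_n\ge0$. Write $\rho_n=\min\{r_n,1\}$, $r_{1,n}=r_{2,n}=r_n$, and $r_{3,n}=\rho_n$.
>
> **Step 1.** Put $t_n=x_n+\theta(x_n-x_{n-1})$, $e_n=u_n-\mathbf Bt_n$, and
> $$\lambda_n=\frac{\|e_n\|^2}{\|e_n\|^2+\nu\|\mathbf B^*e_n\|^2}\qquad(\lambda_n=1\text{ if }e_n=0).$$
>
> **Step 2.** Put $h_n=\min\{r_n,\lambda_n\}$ and $z_n=u_n-h_ne_n$. For $i=1,2,3$, let $(w_{i,n},u_{i,n+1})$ be an $(r_{i,n},\sigma_n)$-step for $\Phi_i$ from the $i$th component $z_{i,n}$ of $z_n$. These pairs define $w_n,u_{n+1}\in\mathbf H$.
>
> **Step 3.** Put $v_n=t_n+h_n\mathbf B^*e_n$ and
> $$x_{n+1}=\eta_ng(x_n)+(1-\eta_n)v_n.$$

When $r_n$ is small, each resolvent is applied near its own previous output. Its first-order effect can therefore accumulate over many iterations.

For $m\in\mathbb N$ and $T>0$, define

$$\omega(m,T)=\sup\Big\{\sum_{n\in J}\eta_n:\ J\subset[m,\infty)\text{ is a finite interval of integers},\ \sum_{n\in J}\rho_n\le T\Big\},$$

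where $J$ may be empty.

**Theorem 1.** *Let Assumption 2 hold, and let $\{x_n\}$ be generated by Algorithm 1. Suppose that*

(i) $\sum\eta_n=\infty$;

(ii) $\lim_{m\to\infty}\omega(m,T)=0$ *for every* $T>0$;

(iii) $\sigma_n/\eta_n\to0$.

*Then $x_n\to q=P_\Theta g(q)$ and $u_n\to\mathbf Bq$.*

*Conversely, if prescribed sequences $\{r_n\}$ and $\{\eta_n\}$ violate (ii), then there are one-dimensional data satisfying Assumption 2 for which Algorithm 1 with exact steps does not converge to $q$.*

Condition (ii) holds if $\eta_n\to0$ and $\eta_n/r_n\to0$, since $\omega(m,T)\le T\sup_{n\ge m}\eta_n/\rho_n$. In the first assertion, the parameters may depend on the iterates.

*Proof.* The argument has six steps. Note that (ii) with $T=1$ gives $\eta_n\to0$. Also,

$$c\rho_n\le h_n\le\rho_n,\qquad c=(1+\nu\|\mathbf B\|^2)^{-1}.\tag{15}$$

**Step 1. An energy inequality.** Of conditions (i)–(iii), this step uses only the consequence $\eta_n\to0$. Put

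$$d_n=x_n-x_{n-1},\qquad\hat x_n=x_n+\frac{\theta}{1-\theta}d_n,\qquad p_n=g(x_n)-v_n,$$

and let $f_n=x_{n+1}-t_n=h_n\mathbf B^*e_n+\eta_np_n$. Then

$$d_{n+1}=\theta d_n+f_n,\qquad\hat x_{n+1}-\hat x_n=\frac{f_n}{1-\theta},\qquad\hat x_n-t_n=\frac{\theta^2d_n}{1-\theta}.\tag{16}$$

Define

$$V_n=(1-\theta)\|\hat x_n-q\|^2+\frac{2\|d_n\|^2}{1-\theta}+\|u_n-\mathbf Bq\|^2,$$

$$\Delta_n=h_n\|e_n\|^2+\|d_n\|^2+\tfrac12\|z_n-w_n\|^2.$$

By (16), Young's inequality, and convexity of the squared norm,

$$(1-\theta)\big(\|\hat x_{n+1}-q\|^2-\|\hat x_n-q\|^2\big)\le2\langle f_n,t_n-q\rangle+\|d_n\|^2+\frac{2\|f_n\|^2}{(1-\theta)^2},$$

$$\frac{2}{1-\theta}\big(\|d_{n+1}\|^2-\|d_n\|^2\big)\le-2\|d_n\|^2+\frac{2\|f_n\|^2}{(1-\theta)^2}.$$

Apply (9) with $y=B_iq$, noting that $\Phi_i(B_iq,w_{i,n})\ge0$. Summing over $i$ gives

$$\|u_{n+1}-\mathbf Bq\|^2\le\|u_n-\mathbf Bq\|^2-2h_n\langle e_n,u_n-\mathbf Bq\rangle+h_n^2\|e_n\|^2-\tfrac12\|z_n-w_n\|^2+9\sigma_n.$$

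Add these three inequalities. The inner products involving $e_n$ sum to $-2h_n\|e_n\|^2$. Moreover, $h_n\le\lambda_n$ implies

$$h_n^2\|e_n\|^2+\frac\nu2\|f_n\|^2\le h_n\|e_n\|^2+\nu\eta_n^2\|p_n\|^2.$$

Consequently,

$$V_{n+1}\le V_n-\Delta_n+2\eta_n\langle p_n,t_n-q\rangle+\nu\eta_n^2\|p_n\|^2+9\sigma_n.\tag{17}$$

Let $\zeta=g(q)-q$. Both $\|x_n-t_n\|$ and $\|v_n-t_n\|$ are at most $\sqrt{\Delta_n}$. Hence $p_n$ differs from $g(t_n)-t_n$ by at most $2\sqrt{\Delta_n}$ in norm. It follows that

$$\|p_n\|\le\|\zeta\|+2\|t_n-q\|+2\sqrt{\Delta_n},\tag{18}$$

$$\langle p_n,t_n-q\rangle\le-(1-\alpha)\|t_n-q\|^2+\langle\zeta,t_n-q\rangle+2\sqrt{\Delta_n}\,\|t_n-q\|.$$

Insert these bounds in (17), and use

$$4\eta_n\sqrt{\Delta_n}\,\|t_n-q\|\le\tfrac14\Delta_n+16\eta_n^2\|t_n-q\|^2.$$

As soon as $12\nu\eta_n^2\le1/4$ and $(16+12\nu)\eta_n\le1-\alpha$, we obtain

$$V_{n+1}\le V_n-\tfrac12\Delta_n-\eta_n\psi(t_n)+3\nu\|\zeta\|^2\eta_n^2+9\sigma_n,\tag{19}$$

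where

$$\psi(t)=(1-\alpha)\|t-q\|^2-2\langle\zeta,t-q\rangle.$$

The function $\psi$ is bounded below and has bounded sublevel sets.

**Step 2. Division into blocks.** By (19) and (iii), there is $M$ such that

$$V_{n+1}\le V_n+M\eta_n\quad\text{for all large }n.\tag{20}$$

Conditions (i) and (ii) force $\sum\rho_n=\infty$. For large $m$, let $T(m)$ be the largest positive integer $T\le m$ with $\omega(m,T+1)\le T^{-2}$. By (ii), this is well defined and $T(m)\to\infty$.

Starting from a large $m_1$, put $T_j=T(m_j)$, and let $J_j=\{m_j,\dots,m_{j+1}-1\}$ be the shortest interval starting at $m_j$ on which the sum of the $\rho_n$ reaches $T_j$. Then

$$T_j\to\infty,\qquad T_j\le\sum_{n\in J_j}\rho_n\le T_j+1,\qquad s_j:=\sum_{n\in J_j}\eta_n\le T_j^{-2},\tag{21}$$

and $\sum s_j=\infty$. Put $a_j=V_{m_j}$. To apply Lemma 2, fix a subsequence on which

$$\liminf\,(a_{j+1}-a_j)/s_j\ge0.\tag{22}$$

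Until Lemma 2 is invoked, limits in $j$ are taken along this subsequence.

**Step 3. The points $t_n$ are almost constant on these blocks.** Summing (19) over $J_j$ and using (22), we get

$$\tfrac12\sum_{n\in J_j}\Delta_n+\sum_{n\in J_j}\eta_n\psi(t_n)\le o(s_j).$$

Let $t_j^*$ minimize $\psi$ among the points $t_n$, $n\in J_j$. Since $\psi$ is bounded below,

$$W_j:=\sum_{n\in J_j}\Delta_n=O(s_j),\qquad\limsup\psi(t_j^*)\le0.\tag{23}$$

In particular, $\{t_j^*\}$ is bounded. By the Cauchy–Schwarz inequality and (21),

$$\sum_{n\in J_j}h_n\|e_n\|\le\sqrt{(T_j+1)W_j}\to0.\tag{24}$$

Let $\chi_j=\max_{n\in J_j}\|t_n-t_j^*\|$. From (16) and (18),

$$(1-\theta)\chi_j\le2\sqrt{W_j}+\|\mathbf B\|\sum_{n\in J_j}h_n\|e_n\|+s_j\big(\|\zeta\|+2\|t_j^*-q\|+2\chi_j+2\sqrt{W_j}\big).$$

Hence $\chi_j\to0$.

By (15) and (21), some $l\in J_j$ satisfies $\|e_l\|^2\le W_j/(cT_j)$. At this index, the vectors $d_l$, $\hat x_l-t_j^*$, and $u_l-\mathbf Bt_j^*$ all tend to zero. Thus (20) gives

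$$a_{j+1}\le V_l+Ms_j\le(1+\|\mathbf B\|^2)\|t_j^*-q\|^2+o(1).\tag{25}$$

Also, $a_j\le a_{j+1}+o(1)$ by (22). Using (20) and (24), we conclude that $V_n$, $u_n$, and $z_n$ are uniformly bounded on the selected blocks.

**Step 4. Every weak cluster point of $\{t_j^*\}$ belongs to $\Theta$.** Fix $i\in\{1,2,3\}$, and set

$$R_j=\sum_{n\in J_j}r_{i,n}\ge T_j,\qquad\bar w_j=\frac1{R_j}\sum_{n\in J_j}r_{i,n}w_{i,n}\in K_i.$$

For $n\in J_j$, we have $r_{i,n}/R_j\le\rho_n\le h_n/c$. Indeed, either $r_{i,n}=\rho_n$ and $R_j\ge1$, or $\rho_n=1$ and $r_{i,n}\le R_j$. Since

$$w_n-\mathbf Bt_n=(w_n-z_n)+(1-h_n)e_n,$$

it follows that

$$\|\bar w_j-B_it_j^*\|\le\sqrt{2W_j}+\frac1c\sum_{n\in J_j}h_n\|e_n\|+\|\mathbf B\|\chi_j\to0.\tag{26}$$

Fix $y\in K_i$. By (9) and the bounds in Step 3, there is a constant $M'$, independent of $j$, such that for $n\in J_j$,

$$2r_{i,n}\Phi_i(y,w_{i,n})\le\|u_{i,n}-y\|^2-\|u_{i,n+1}-y\|^2+M'h_n\|e_n\|+3\sigma_n.$$

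The sum of the right-hand sides over $J_j$ is bounded above uniformly in $j$. Dividing by $R_j\to\infty$ and using convexity, we obtain $\limsup\Phi_i(y,\bar w_j)\le0$.

Suppose that $t_j^*\rightharpoonup\bar x$ along a further subsequence. By (26), $\bar w_j\rightharpoonup B_i\bar x$, so $B_i\bar x\in K_i$. Weak lower semicontinuity gives $\Phi_i(y,B_i\bar x)\le0$. This holds for every $i$ and every $y\in K_i$. By Lemma 1(i), $\bar x\in\Theta$.

**Step 5. Strong convergence.** By Step 4 and (5), $\limsup\langle\zeta,t_j^*-q\rangle\le0$. Then (23) gives $t_j^*\to q$, and (25) gives $a_{j+1}\to0$.

Lemma 2 now shows that the whole sequence $\{a_j\}$ tends to zero. By (20) and $s_j\to0$, we have $V_n\to0$. Therefore $\hat x_n\to q$, $d_n\to0$, and $u_n\to\mathbf Bq$. In particular, $x_n\to q$.

**Step 6. Necessity of (ii).** Take $H_1=H_2=\mathbb R$, $C=Q=\{0\}$, $g\equiv1$, and $u_1=0$. Let $B$, $D$, $G_i$, and $b_i$ vanish. Then $q=0$, and exact steps give $u_n=0$ for all $n$. Summing (16) over $J=\{m,\dots,m'-1\}$ yields

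$$\sum_{n\in J}\eta_n(1-v_n)=(1-\theta)(\hat x_{m'}-\hat x_m)+2\sum_{n\in J}h_nt_n.$$

If $x_n\to0$, then $t_n$, $v_n$, and $\hat x_n$ tend to zero. As $m\to\infty$, the right-hand side tends to zero uniformly over intervals with $\sum_J\rho_n\le T$. Since $1-v_n\ge1/2$ eventually, (ii) follows. ∎

We next remove the joint resolvents. Put $G_3=0$ and $b_3(y,x)=\langle Dx,y\rangle$, so that $\Phi_3=G_3+\tilde b_3$ and $T_r^{G_3}=P_C$. Suppose that $D$ is demicontinuous, that is, norm-to-weak continuous. Then $\xi_3(x,\varepsilon)=Dx$ is a slope map for $b_3$, because weakly convergent sequences are bounded.

> **Algorithm 2.**
>
> **Initialization:** Initialize as in Algorithm 1. Take slope maps $\xi_1,\xi_2$ for $b_1,b_2$, and numbers $\bar r_n\in(0,1]$ with $\sum\bar r_n=\infty$.
>
> **Step 1.** Compute $t_n,e_n,\lambda_n$ as in Algorithm 1. Put $\gamma_n=(2+\sum_{k<n}r_k)^{-1}$.
>
> **Step 2.** For $r=\bar r_n,\bar r_n/2,\bar r_n/4,\dots$, put $z=u_n-\min\{r,\lambda_n\}e_n$. Apply (14) to the $i$th component of $z$, using $K_i$, $G_i$, $\xi_i$, and $\varepsilon=\gamma_n^2$. Accept the first $r$ for which all three pairs satisfy (8) with $\sigma=r\gamma_n^2$. Call it $r_n$, and call the pairs $(w_{i,n},u_{i,n+1})$.
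>
> **Step 3.** Put $h_n=\min\{r_n,\lambda_n\}$ and $\eta_n=\gamma_nr_n$. Compute $x_{n+1}$ as in Algorithm 1.

**Theorem 2.** *Let Assumption 2 hold, and let $D$ be demicontinuous. Suppose that $b_1$ and $b_2$ satisfy (13), as is the case if they are jointly norm continuous. Then Algorithm 2, with the slope maps of Lemma 4 or any other slope maps, is well defined. Moreover, $\sum r_n=\infty$ and $x_n\to q=P_\Theta g(q)$.*

*Proof.* **Step 1. Each search terminates.** For fixed $n$, the trial points $z$ tend to $u_n$ as $r\to0$. By Lemma 5(ii), all three tests eventually succeed. By Lemma 5(i), the resulting sequences form a run of Algorithm 1 with $\rho_n=r_n$ and $\sigma_n=r_n\gamma_n^2$.

**Step 2. The accepted steps are nonsummable.** Suppose that $\sum r_n<\infty$. Then $\inf\gamma_n>0$, and both $\sum\eta_n$ and $\sum\sigma_n$ are finite. Inequality (19) applies because $\eta_n\to0$. It shows that $\{V_n\}$ is bounded, and hence so is $\{e_n\}$. Therefore

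$$\sum\|z_n-u_n\|\le\sum r_n\|e_n\|<\infty.$$

By Lemma 3, applied to each component, $u_n$ converges strongly to some $u_\infty$.

Since $\sum\bar r_n=\infty$, we have $r_n<\bar r_n$ for infinitely many $n$. At these indices the trial value $2r_n$ was rejected. However,

$$2r_n\to0,\qquad u_n-\min\{2r_n,\lambda_n\}e_n\to u_\infty,\qquad\inf\gamma_n^2>0.$$

By Lemma 5(ii), this trial value passes all three tests for large $n$, a contradiction.

**Step 3. Convergence.** We now have $\gamma_n\to0$. Hence $\eta_n\to0$ and $\eta_n/r_n=\sigma_n/\eta_n=\gamma_n\to0$. Also,

$$\eta_n\ge\log(1+\gamma_nr_n)=\log(\gamma_n/\gamma_{n+1}),$$

so $\sum\eta_n=\infty$. Theorem 1 applies. ∎

We record two consequences. If the joint resolvents are available and $D$ is Lipschitz continuous, no search is needed.

**Corollary 1.** *Let Assumption 2 hold, let $D$ be $\Lambda$-Lipschitz, and choose $\delta>0$ with $\delta\Lambda\le1/\sqrt2$. In Algorithm 1, take*

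$$\begin{aligned}
w_{i,n}&=u_{i,n+1}=T_{r_n}^{(G_i,b_i)}z_{i,n},\qquad i=1,2,\\
w_{3,n}&=P_C\big(z_{3,n}-\delta\rho_nD(P_Cz_{3,n})\big),\\
u_{3,n+1}&=w_{3,n}-\delta\rho_n\big(Dw_{3,n}-D(P_Cz_{3,n})\big).
\end{aligned}$$

*If $\eta_n\to0$, $\sum\eta_n=\infty$, and $\eta_n/r_n\to0$, then $x_n\to q$. For any positive sequence with $\sum r_n=\infty$, the weights $\eta_n=\rho_n/(2+\sum_{k<n}\rho_k)$ meet these conditions.*

*Proof.* Replacing $D$ by $\delta D$ does not change $\Omega$. For this operator, (5) shows that the third pair satisfies (7) with $\sigma=0$. It also satisfies (8), because $\|w_{3,n}-P_Cz_{3,n}\|\le\|w_{3,n}-z_{3,n}\|$. Now apply Theorem 1. The last assertion follows from $\sum\rho_n=\infty$, as in Step 3 of the proof of Theorem 2. ∎

Corollary 1 admits all data and all sequences $\{r_n\}$ and $\{\eta_n\}\subset(0,1)$ allowed in [4, Theorem 1]. The second consequence uses no equilibrium resolvent at all.

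**Corollary 2.** *Let $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ be monotone, jointly norm continuous, zero on the diagonal, and convex in the second variable. Let $D$ be monotone and demicontinuous, and let $g$ be a contraction. Suppose that the split equilibrium problem for $F_1,F_2$ and VIP (1) have a nonempty set $\Theta$ of common solutions. Then Algorithm 2, with $G_i=0$ and $b_i(y,x)=F_i(x,y)$ for $i=1,2$, converges strongly to $q=P_\Theta g(q)$. With the slope maps of Lemma 4, its only subproblems are projections and strongly convex minimizations over $C$ and $Q$, finitely many per iteration.*

*Proof.* Here $\tilde b_i=F_i$ and $T_r^{G_i}=P_{K_i}$. Apply Theorem 2. ∎

**Remark 1.** Suppose that each $\xi_i(\cdot,\varepsilon)$ is $\Lambda$-Lipschitz, with $\Lambda>0$ independent of $\varepsilon$. Then (8) holds whenever $r\Lambda\le1/\sqrt2$. Algorithm 2 therefore accepts $r_n\ge\min\{\bar r_n,1/(2\sqrt2\Lambda)\}$ without knowing $\Lambda$.

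## 4. Numerical Illustration

The examples below are worked out analytically. No computer experiments are reported.

**Example 1 (small resolvent parameters).** Let $C=H_1=\mathbb R^2$, $Q=H_2=\mathbb R$, $B=0$, and $G_2=b_1=b_2=0$. With $R$ the rotation through $\pi/2$, put

$$G_1(x,y)=\langle Rx,y-x\rangle,\qquad D(a,a')=(0,a'),\qquad g\equiv(1,0).$$

Then $D$ is $1$-inverse strongly monotone and $\Theta=\{0\}$. Run (4) with $\theta_n=0$, $\delta_n=1$, and $x_1=(1,0)$. Since $T_r^{G_1}=(I-rR)/(1+r^2)$, we have $x_n=(a_n,0)$, where

$$a_{n+1}=\eta_n+\frac{1-\eta_n}{1+r_n^2}\,a_n.$$

Thus $0<a_n\le1$ and $a_{n+1}\ge a_n/(1+r_n^2)$. If $\sum r_n^2<\infty$, the iterates stay away from $\Theta$ for every choice of weights.

Now take $\eta_n=1/(n+1)$ and $r_n=n^{-s}$. The recursion reads $a_{n+1}=(1-\kappa_n)a_n+\eta_n$, with $\kappa_n=(\eta_n+r_n^2)/(1+r_n^2)$. Since $\sum\kappa_n=\infty$, we get $\lim a_n=\lim\eta_n/\kappa_n$. Table 1 compares these limits with those given by Corollary 1.

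Table 1: Limits of the iterates in Example 1.

| Exponent | Scheme (4) | Algorithm 1 |
|---|---|---|
| $0\le s<1/2$ | $(0,0)$ | $(0,0)$ |
| $s=1/2$ | $(1/2,0)$ | $(0,0)$ |
| $1/2<s<1$ | $(1,0)$ | $(0,0)$ |

**Example 2 (failure of qualification).** Let $\{\varphi_k\}_{k\ge1}$ be an orthonormal basis of $H_1=L_2[0,1]$, and write $x^{(k)}=\langle x,\varphi_k\rangle$. On the compact convex set $C=\{x:|x^{(k)}|\le2^{-k}\text{ for all }k\}$, define

$$L(x)=\sum_kx^{(k)},\qquad G_1(x,y)=L(x)-L(y),\qquad b_1(y,x)=L(y)+\langle x,y\rangle.$$

Let $Q=H_2$, and let $B,D,G_2,b_2$ vanish. The weak and norm topologies agree on $C$, so $G_1$ and $b_1$ are weakly continuous. We have $\Phi_1(x,y)=\langle x,y-x\rangle$ and $\Theta=\{0\}$.

If $a\in A_{G_1}x$, then $x$ minimizes $\sum_k(-1-a^{(k)})y^{(k)}$ over $y\in C$. Since $a^{(k)}\to0$, this forces $x^{(k)}=2^{-k}$ for all large $k$. Similarly, $A_{\tilde b_1}x\ne\emptyset$ forces $x^{(k)}=-2^{-k}$ for all large $k$. Hence $A_{G_1}+A_{\tilde b_1}$ has empty domain, and no splitting theorem that requires a zero of this sum applies.

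Theorem 2 does apply, and its steps are explicit. The $k$th coordinate of $T_r^{G_1}z$ is the projection of $z^{(k)}+r$ onto $[-2^{-k},2^{-k}]$. A slope map is $\xi_1(x,\varepsilon)=x+\sum_{k\le N}\varphi_k$, where $N$ is the least positive integer with $2^{1-N}\le\varepsilon$.

**Example 3 (failure of weak continuity).** Let $C=\{x\in L_2[0,1]:0\le x\le1\}$ and

$$b_1(y,x)=-\int_0^1\sqrt{y(t)}\,dt.$$

This function is skew-symmetric, convex in $y$, and norm continuous. It is not weakly continuous, as is seen from indicator functions converging weakly to $1/2$. It also has no subgradient relative to $C$ at $y=0$. Nevertheless it is admissible in Theorem 2. The inequalities $\sqrt a\le\sqrt{a+\varepsilon^2}\le\sqrt a+\varepsilon$ and concavity of the square root show that

$$\xi_1(x,\varepsilon)=-\frac1{2\sqrt{x+\varepsilon^2}}$$

is a slope map.

## 5. Conclusion

For consistent monotone split generalized equilibrium and variational inequality problems, memory variables allow strong convergence with any nonsummable sequence of resolvent parameters and suitable viscosity weights. Given $\sum\eta_n=\infty$, condition (ii) of Theorem 1 is exact for the proposed algorithm. Combined with Lemma 3, this theorem also permits $G_i$ and $b_i$ to be treated separately under (13), with $D$ monotone and demicontinuous. The necessity statement concerns Algorithm 1 only, and no rate of convergence is claimed.
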